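\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\MDL}{\mathcal{MDL}}
\newcommand{\EMDL}{\mathcal{EMDL}}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\bneg}{{\sim}}

\title{Succinct Counting in Modal Dependence Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider formulas saying that a team realizes at most $k$ of the $2^n$ truth value patterns of $n$ given modal formulas. The standard formulas for this purpose are $k$-fold disjunctions, and can thus be exponentially long. We show that in extended modal dependence logic there are, for every $k$, equivalent formulas of size polynomial in the total size of the $n$ given formulas. If the given formulas are proposition symbols, then size $n^{O(\log n)}$ suffices even when only proposition symbols may occur in dependence atoms. Finally, we prove that iterated disjunctions cannot be compressed in general: for $k\le 2^n$, the $k$-fold disjunction of $\Box\dep{p_1,\dots,p_n,q}$ has no equivalent of size below $k/8$, even if intuitionistic disjunction is added to the logic.
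\end{abstract}

\section{Introduction}

Many constraints on data bound a number of values. A key admits one row for each of its values, a numerical dependency \cite{GM} admits at most $k$ values of one attribute for each value of another, and an approximate dependency \cite{Va17} tolerates a limited number of exceptions. Constraints of this kind can be formalized in team semantics, where a formula describes a set of states. Modal dependence logic $\MDL$, due to V\"a\"an\"anen \cite{Va08}, has atoms for functional dependence between proposition symbols. Its extension $\EMDL$, due to Ebbing et al.~\cite{EHMMVV}, allows modal formulas as arguments of these atoms. Neither logic has a primitive for counting.

Counting is nevertheless at the heart of their expressive power. Hella, Luosto, Sano and Virtema \cite{HLSV} proved that $\EMDL$ is as expressive as modal logic with intuitionistic disjunction, $\ML(\ovee)$. Their proof builds on an idea of Huuskonen from the propositional setting (see \cite{YV}). It uses the formulas
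\[
\gamma=\dep{\psi_1}\land\dots\land\dep{\psi_n},\qquad
\gamma^k=\gamma\lor\dots\lor\gamma\quad(k\text{ times}).
\]
The formula $\gamma^k$ says that the team realizes at most $k$ truth value patterns of $\psi_1,\dots,\psi_n$. It counts in unary, and $k$ may be exponential in $n$.

The same paper introduced the upper dimension of a formula, and used it to show that dependence atoms require exponential size in $\ML(\ovee)$. Succinctness in team semantics has since been studied by several authors. L\"uck and Vilander \cite{LV} proved exponential lower bounds for further atoms, and for the parity of the size of a team, in the existential fragment of propositional team logic. They also gave polynomial definitions using Boolean negation and, in the case of parity, strict splitting. The dimension method was extended to first-order team logics in \cite{HLV}, and H\"aggblom, Hirvonen and V\"a\"an\"anen \cite{HHV} used it to trade the arity of propositional atoms against their number. As far as we know, no subexponential replacement for $\gamma^k$ that works for all $k$ has been given in $\MDL$ or $\EMDL$.

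There are reasons to expect that none exists. The dimension method rules one out in $\ML(\ovee)$. Moreover, the propositional part of $\EMDL$ has neither Boolean negation nor quantifiers, so a formula cannot write down a partial sum; it can only pass to subteams. It cannot even make case distinctions freely, since $\ovee$ is not uniformly definable in propositional dependence logic \cite{Ya}.

In this paper we show that $\gamma^k$ can nevertheless be shortened exponentially. For every $k$, it is equivalent to an $\EMDL$-formula of size $n^{O(1)}\max_i|\psi_i|$ with no new proposition symbols. If the $\psi_i$ are proposition symbols, it is also equivalent to an $\MDL$-formula of size $n^{O(\log n)}$. These are existence results: some ingredients are chosen at random, and the exponents are large.

It follows that numerical dependencies with bounds written in binary have polynomial size definitions in $\EMDL$. Furthermore, the largest upper dimension that a modality-free formula in $n$ symbols can have, namely $\binom{2^n}{2^{n-1}}$, is attained in polynomial size. In propositional team logic with Boolean negation, we obtain polynomial size formulas for exact cardinalities and for majority within a team.

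We also show where the improvement stops. Counting up to $k\le 2^{n-1}$ with atoms of arity at most $r$ requires size $k/2^r$; this is a direct application of the method of \cite{HLSV}. A localized form of the method shows that, for $k\le 2^n$, the $k$-fold disjunction of $\Box\dep{p_1,\dots,p_n,q}$ requires size $k/8$ with atoms of any arity. Thus the upper bound is not an instance of a general rule for shortening iterated disjunctions.

The main idea of the upper bound is to relax counting to \emph{selection}. We look for a formula whose teams have at most $a$ elements, and which is true in some $a$-element subteam of every $k$-element team. Selection may waste a polynomial factor, and exact counting is recovered by repeating it. For selection, case distinctions can be simulated by letting parts of a team block disjuncts for each other. The remaining tools come from pseudorandomness. We use the local expanders of Viola and Wigderson \cite{VW}, the condenser of Guruswami, Umans and Vadhan \cite{GUV}, and Trevisan's extractor \cite{Tr,RRV}. Taking the seed of an extractor from another block of the source follows Nisan and Zuckerman \cite{NZ}, and trying several block boundaries is familiar from disperser constructions such as \cite{SSZ}.

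\section{Background}

In this section we fix the logics and the size measure, and collect some operations on formulas. We then present the combinatorial tools, which are needed only in Section~\ref{sec:poly}. Logarithms are to base $2$.

\subsection{Modal logics with team semantics}

Formulas of $\ML$ are built from $p$, $\neg p$, $\top$ and $\bot$ by $\land$, $\lor$, $\Diamond$ and $\Box$. For $\alpha\in\ML$, we write $\neg\alpha$ for the negation normal form of its negation. The logic $\EMDL$ has in addition the \emph{dependence atoms} $\dep{\alpha_1,\dots,\alpha_r,\beta}$ with $\alpha_i,\beta\in\ML$; the number $r\ge0$ is the \emph{arity} of the atom. In $\MDL$ all arguments of atoms are proposition symbols. Adding the connective $\ovee$ gives $\ML(\ovee)$ and $\EMDL(\ovee)$. The \emph{size} $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$, including the arguments of atoms, with literals counting as single nodes. The constants $\top$ and $\bot$ can be eliminated at the cost of a constant factor.

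\begin{definition}
Let $K=(W,R,V)$ be a Kripke model and $T\subseteq W$ a \emph{team}. A literal or a constant holds in $T$ if it holds at every state of $T$. Moreover,
\begin{align*}
K,T\models\varphi\land\psi&\iff K,T\models\varphi\text{ and }K,T\models\psi,\\
K,T\models\varphi\ovee\psi&\iff K,T\models\varphi\text{ or }K,T\models\psi,\\
K,T\models\varphi\lor\psi&\iff T=S\cup S'\text{ for some $S,S'$ with }K,S\models\varphi\text{ and }K,S'\models\psi,\\
K,T\models\Box\varphi&\iff K,R[T]\models\varphi,\\
K,T\models\Diamond\varphi&\iff K,S\models\varphi\text{ for some }S\subseteq R[T]\text{ with }T\subseteq R^{-1}[S].
\end{align*}
The atom $\dep{\alpha_1,\dots,\alpha_r,\beta}$ holds in $T$ if any two states of $T$ that agree on every $\alpha_i$ agree on $\beta$.
\end{definition}

We use the following standard facts without mention (see \cite{HLSV,Va08}). An $\ML$-formula holds in a team exactly when it holds at each of its states. Every formula holds in the empty team. Truth is \emph{downward closed}, that is, preserved under subteams.

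For a tuple $\bar\psi=(\psi_1,\dots,\psi_n)$ of $\ML$-formulas, let $\bar\psi(T)\subseteq\{0,1\}^n$ be the set of truth value patterns of $\bar\psi$ at the states of $T$.

\subsection{Operations on propositional formulas}

An \emph{$n$-formula} is a modality-free $\EMDL$-formula in the symbols $p_1,\dots,p_n$. It is \emph{plain} if it belongs to $\MDL$, and \emph{classical} if it has no dependence atoms. We evaluate $n$-formulas directly on teams $T\subseteq\{0,1\}^n$.

An $n$-formula is a \emph{$k$-counter} if it holds exactly in the teams with at most $k$ elements. From now on $\gamma$ denotes $\dep{p_1}\land\dots\land\dep{p_n}$, with $n$ given by the context. Thus $\gamma^k$ is a plain $k$-counter of size $O(kn)$ for $k\ge1$, and $\bot$ is a $0$-counter.

We describe maps $h\colon\{0,1\}^n\to\{0,1\}^m$ by tuples $(h_1,\dots,h_m)$ of classical formulas. The components of an affine map over $\mathbb F_2$ are parities or their negations, so they have formulas of size $O(n^2)$. The \emph{$h$-fibres} of a team $T$ are the sets $T\cap h^{-1}(z)$.

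If $\varphi$ is an $m$-formula and $\bar\psi$ is an $m$-tuple of $\ML$-formulas, then $\varphi[\bar\psi]$ results from replacing each $p_i$ by $\psi_i$ and each $\neg p_i$ by $\neg\psi_i$. Its size is at most $|\varphi|\max_i|\psi_i|$. If $\varphi$ is an $n$-formula and $h$ is a map on $\{0,1\}^n$, then $\varphi/h$ results from inserting $h_1,\dots,h_m$ as initial arguments into every dependence atom. This adds $\sum_i|h_i|$ to the size of each atom.

\begin{lemma}\label{lem:ops}
With this notation, and for a classical $n$-formula $\alpha$, the following hold.
\begin{enumerate}
\item $K,T\models\varphi[\bar\psi]$ if and only if $\bar\psi(T)\models\varphi$. In particular, $T\models\varphi[h]$ if and only if $h(T)\models\varphi$.
\item $T\models\varphi/h$ if and only if every $h$-fibre of $T$ satisfies $\varphi$. In particular, $\gamma/h$ says that $h$ is injective on the team.
\item $T\models\neg\alpha\lor\varphi$ if and only if $\{x\in T\mid x\models\alpha\}\models\varphi$.
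\item The atom $\dep{\alpha}$ is equivalent to a plain $n$-formula of size $O(n|\alpha|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claims (i) and (ii) follow by induction on $\varphi$, and only disjunction needs a comment. For (i), a split of $T$ is mapped to a split of its image, and a split of the image pulls back to a split of $T$. For (ii), a split of $T$ restricts to each fibre, and splits of the fibres combine into a split of $T$. Claim (iii) follows from downward closure.

For (iv), take
\[
\bigwedge_{i=1}^n\Bigl(\bigl((\alpha\leftrightarrow p_i)\lor\dep{p_i}\bigr)\land\bigl((\alpha\leftrightarrow\neg p_i)\lor\dep{p_i}\bigr)\Bigr),
\]
where $\leftrightarrow$ is the usual abbreviation. By (iii), this says that each $p_i$ is constant on the part of the team where it differs from $\alpha$, and on the part where it agrees with $\alpha$. This holds if $\alpha$ is constant. Conversely, two elements that differ on $\alpha$ also differ on some $p_i$. They then lie in the same one of the two parts for this $i$, and the formula fails.
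\end{proof}

\subsection{Expanders, condensers and extractors}

The \emph{density} of a subset of a finite set is the fraction of elements that it contains. We will repeatedly use the following averaging principle, where $\eta>0$:
\begin{itemize}
\item[$(*)$] If a function with values at most $1$ has average at least $2\eta$, then it is at least $\eta$ on a set of density at least $\eta$.
\end{itemize}

A map on bit strings is \emph{one-local} if each output bit depends on one input bit. Viola and Wigderson \cite{VW} proved that, for all large $m$, there is a regular multigraph on $\{0,1\}^m$ whose neighbour maps are one-local, whose degree is a constant, and whose normalized second eigenvalue is at most a constant below $1$. Add loops so that the degree is a power of two and all eigenvalues are nonnegative, and take a power of the graph in which the second eigenvalue is at most $2^{-8}$. The expander mixing lemma then gives the following statement.

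\begin{proposition}[\cite{VW}]\label{prop:vw}
There is a constant $D$ such that for all large $m$ there are one-local maps $C_i\colon\{0,1\}^m\to\{0,1\}^m$, $i\in\{0,1\}^D$, with the following property. If $X_0,X_1\subseteq\{0,1\}^m$ have densities $\xi_0,\xi_1$, then $\{(i,w)\mid w\in X_0,\ C_i(w)\in X_1\}$ has density at most $\xi_0\xi_1+2^{-8}$.
\end{proposition}

Next, let $F$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$. For $y\in\mathbb F_q$ and a polynomial $f$ of degree less than $n$, put $\Gamma_y(f)=\bigl((f^{2^i}\bmod F)(y)\bigr)_{0\le i<t}$. By \cite[Theorem 3.3]{GUV} with $h=2$, every set $B$ of at most $2^t$ such polynomials satisfies
\[
\sum_{y}|\Gamma_y(B)|\ge\bigl(q-(n-1)t\bigr)|B|.
\]
Let $t\le n$, and let $q$ be the power of two with $2n^2\le q<4n^2$. Then the maps $\Gamma_y$ are $\mathbb F_2$-linear, and the average of $|\Gamma_y(B)|$ is at least $|B|/2$. Restricting to polynomials with coefficients in $\{0,1\}$ and applying $(*)$, we get:

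\begin{proposition}[\cite{GUV}]\label{prop:guv}
For $1\le t\le n$ there is a family of $q<4n^2$ linear maps $\Gamma_y\colon\{0,1\}^n\to\{0,1\}^{t\log q}$ such that, whenever $|B|\le2^t$, at least a quarter of the indices $y$ satisfy $|\Gamma_y(B)|\ge|B|/4$.
\end{proposition}

The last tool is Trevisan's extractor \cite{Tr}, with the analysis of Raz, Reingold and Vadhan \cite{RRV}. We include the proof because we need a bound on formula size. Distance between distributions means total variation distance.

\begin{proposition}[\cite{Tr,RRV}]\label{prop:ext}
For $n\ge2$ there is $\ell=O(\log n)$ such that for all integers $1\le m\le n$ and $g\ge1$ there is a map $E\colon\{0,1\}^n\times\{0,1\}^{\ell g}\to\{0,1\}^m$ with the following properties.
\begin{enumerate}
\item Each component of $E$ has a classical formula of size $n^{O(1)}$, independently of $m$ and $g$.
\item If $X$ is uniform on a set $A$ with $\log|A|\ge m(1+1/g)^\ell+\ell$, and $Y$ is an independent uniform seed, then $(Y,E(X,Y))$ is within distance $1/8$ of uniform.
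\end{enumerate}
\end{proposition}

\begin{proof}
Put $\eta=1/(8n)$, and let $\ell$ be least with $2^\ell\ge16n\eta^{-4}$. By Hoeffding's inequality and a union bound, there are vectors $a_z\in\mathbb F_2^n$, $z\in\{0,1\}^\ell$, such that for each $x\ne0$ the function $f_x(z)=(-1)^{a_z\cdot x}$ has average at most $\eta^2/2$ in absolute value. Suppose that a function $f\colon\{0,1\}^\ell\to\{\pm1\}$ has correlation at least $\eta$ with $f_x$ for $L$ values of $x$. Applying the Cauchy--Schwarz inequality to $f$ and the sum of these $f_x$ gives $(L\eta)^2\le L+L^2\eta^2/2$. Hence $L\le2\eta^{-2}$.

Divide the seed positions into $\ell$ groups of size $g$. Choose successively sets $S_1,\dots,S_m$, each with one position from each group, such that
\[
\sum_{j<i}2^{|S_i\cap S_j|}\le M:=m(1+1/g)^\ell .
\]
This is possible, since for a random $S_i$ each term has expectation $(1+1/g)^\ell$. Define $E_i(x,y)=a_z\cdot x$, where $z$ is the restriction of $y$ to $S_i$. Distinguishing the $2^\ell$ values of $z$ proves (i).

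Assume that (ii) fails. By the hybrid argument, there is $i$ such that $E_i(X,Y)$ can be predicted from $Y$ and $E_1(X,Y),\dots,E_{i-1}(X,Y)$ with correlation at least $2/(8m)\ge2\eta$. Fix the seed bits outside $S_i$ so that this bound is preserved. For each $x$, the prediction is now a function of $z$. By $(*)$, it has correlation at least $\eta$ with $f_x$ for at least $\eta|A|$ elements $x\in A$. This function is determined by the tables of $E_j(x,\cdot)$, $j<i$, which have at most $M$ entries in total. Therefore $\eta|A|\le2^M\cdot2\eta^{-2}$. This gives $|A|<2^{M+\ell}$, a contradiction.
\end{proof}

\section{Selection and counting in $\MDL$}\label{sec:sel}

In this section we reduce exact counting to a much less demanding task. As a first application, we obtain plain counters of quasi-polynomial size.

\subsection{Selecting a subteam}

\begin{definition}
The \emph{rank} of an $n$-formula is the largest size of a team satisfying it. A list $\varphi_1,\dots,\varphi_r$ of $n$-formulas \emph{selects $a$ out of $k$} if
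\begin{enumerate}
\item each $\varphi_i$ has rank at most $a$, and
\item every $A\subseteq\{0,1\}^n$ with $|A|\ge k$ has a subteam with exactly $a$ elements that satisfies some $\varphi_i$.
\end{enumerate}
If $r=1$, we say that the formula $\varphi_1$ selects $a$ out of $k$.
\end{definition}

It is essential that the same number $a$ occurs in both conditions. Our first goal is to replace a list by a single formula, without using $\ovee$.

We view $\{0,1\}^n$ as the set of leaves of a binary tree. For a string $u$, let $T_u$ be the set of elements of $T$ with prefix $u$. If $u$ is nonempty, then $u'$ denotes $u$ with its last bit flipped. Note the following:
\begin{itemize}
\item[$(\dagger)$] If $T=T_{v0}\cup T_{v1}$ and $u$ is nonempty, then $T_{u'}=\emptyset$, or $T_u$ is included in $T_{v0}$ or in $T_{v1}$.
\end{itemize}
Indeed, the first alternative holds if $u$ is a prefix of $v$, and the second holds otherwise.

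\begin{lemma}\label{lem:sibling}
Let $r\ge2$ be a power of two, and let $\bar\varphi=(\varphi_1,\dots,\varphi_r)$ be $n$-formulas of size at most $s$. Call a team \emph{good} if it satisfies some $\varphi_i$. There is an $n$-formula $S(\bar\varphi)$ of size $(nr)^{O(1)}s$, plain if all $\varphi_i$ are plain, such that:
\begin{enumerate}
\item if $T\models S(\bar\varphi)$ and $|T_{u'}|\ge2r^2$, then $T_u$ is good;
\item if $T=T_{v0}\cup T_{v1}$ and both $T_{v0}$ and $T_{v1}$ are good, then $T\models S(\bar\varphi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first a colouring of $\{0,1\}^n$ with colours $0,\dots,r$, whose classes are defined by classical formulas $\beta_0,\dots,\beta_r$. By Lemma~\ref{lem:ops}(iv), there is a plain formula $\mu$ equivalent to $\bigwedge_i\dep{\beta_i}$. It says that the team is monochromatic. Put
\[
G:=\bigl(\mu\land(\beta_0\lor\beta_r)\bigr)\lor\bigvee_{i=1}^r\bigl(\mu\land\neg\beta_r\land(\neg\beta_0\lor\varphi_i)\bigr).
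\]
Let $U$ be a team, and let $U^0$ be its part of colour $0$. We make two observations.

(a) \emph{If $U=U^0$ or $U^0$ is good, then $U\models G$.} In the first case, $U$ satisfies the leftmost disjunct. If $U^0\models\varphi_i$, give colour $r$ to the leftmost disjunct, colour $0$ to the disjunct with index $i$, and the colours $1,\dots,r-1$ to the other $r-1$ disjuncts.

(b) \emph{If $U\models G$ and all the colours $1,\dots,r$ occur in $U$, then $U^0$ is good.} Colour $r$ must occupy the leftmost disjunct, and the colours $1,\dots,r-1$ occupy $r-1$ further disjuncts. Hence all of $U^0$ is given to the remaining one.

We next choose the colourings. Identify $\{1,\dots,r\}$ with $\mathbb F_2^{\log r}$. The values of a random affine map $\mathbb F_2^n\to\mathbb F_2^{\log r}$ are uniform and pairwise independent. On a fixed set of $2r^2$ points, the number of occurrences of a given value thus has mean $2r$ and variance at most $2r$. By Chebyshev's inequality, the probability that some value is missed is at most $r\cdot\frac1{2r}=\frac12$. There are at most $2^{2r^2n}$ such sets. Consequently, there is a family $H$ of $2r^2n+1$ affine maps such that every set of at least $2r^2$ points is mapped onto $\{1,\dots,r\}$ by some $h\in H$.

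For $1\le j\le n$, $b\in\{0,1\}$ and $h\in H$, give $x$ the colour $0$ if $x_j=b$, and the colour $h(x)$ otherwise. Let $G_{j,b,h}$ be the formula $G$ for this colouring, and define
\[
S(\bar\varphi):=\bigwedge_{j,b,h}G_{j,b,h}/(p_1,\dots,p_{j-1}).
\]
This formula has the required size, and it is plain if the $\varphi_i$ are. It says that $T_u\cup T_{u'}\models G_{j,b,h}$ whenever $u$ has length $j$ and last bit $b$, and $h\in H$. The part of colour $0$ in this team is $T_u$. Hence (i) follows from (b) and the choice of $H$, and (ii) follows from (a) and $(\dagger)$.
\end{proof}

The formula $S(\bar\varphi)$ does not control a subtree whose sibling is small. This causes an additive error in its rank, which we remove by applying the construction twice.

\begin{lemma}\label{lem:choice}
Let $1\le a\le k$ be integers. Assume that a list of $r$ $n$-formulas of size at most $s$ selects $a$ out of $k$. Then a single $n$-formula of size $(2nr)^{O(1)}s$ selects $4a$ out of $4n^2k$. It is plain if the formulas in the list are plain.
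\end{lemma}

\begin{proof}
By repeating formulas, we may assume that $r\ge2$ is a power of two. If $a<nr^2+r^4$, then $\gamma^{4a}$ is as required. Assume therefore that $a\ge nr^2+r^4$, and let $\bar\varphi$ be the list.

Given a team $T$ and an integer $e\ge1$, walk down from the root as follows: as long as one child of the current node has fewer than $e$ elements of $T$ below it, move to the other child. At most $n(e-1)$ elements are left behind. The walk ends in a leaf, or in a node $v$ with $|T_{v0}|,|T_{v1}|\ge e$. In particular, such a node exists if $|T|\ge2ne$. We draw two conclusions.

(a) \emph{The rank of $S(\bar\varphi)$ is at most $2a+2nr^2$.} Apply the walk with $e=2r^2$ to a team satisfying $S(\bar\varphi)$. By Lemma~\ref{lem:sibling}(i), at most $2a$ elements lie below the final node.

(b) \emph{Every team with at least $2nk$ elements has a $2a$-element subteam that satisfies both $S(\bar\varphi)$ and some $\varphi_i\lor\varphi_l$.} Apply the walk with $e=k$, select $a$ elements below each child of the final node, and use Lemma~\ref{lem:sibling}(ii).

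Let $\bar\chi$ list the $r^2$ formulas $\varphi_i\lor\varphi_l$, each of rank at most $2a$. Write $p_j^b$ for the literal saying that $x_j=b$, and define
\[
\psi:=S(\bar\chi)\land\bigwedge_{j,b}\Bigl(\dep{p_j}\lor\bigl(p_j^b\land S(\bar\varphi)\bigr)\Bigr)\big/(p_1,\dots,p_{j-1}).
\]
The big conjunction says that, for every nonempty $u$, either $T_{u'}=\emptyset$ or $T_u\models S(\bar\varphi)$. To see this, let $u$ have length $j$ and last bit $b$. An element of $T_{u'}$ can only be given to the disjunct $\dep{p_j}$, and it then forces all of $T_u$ into the other disjunct. The converse is immediate.

Let $T\models\psi$ with $|T|\ge2$, and let $v$ be the longest common prefix of the elements of $T$. Both $T_{v0}$ and $T_{v1}$ are nonempty, so both satisfy $S(\bar\varphi)$. If one of them has fewer than $2r^4$ elements, then (a) gives
\[
|T|\le2r^4+2a+2nr^2\le4a.
\]
Otherwise, Lemma~\ref{lem:sibling}(i) for $\bar\chi$ shows that both have at most $2a$ elements. Thus $\psi$ has rank at most $4a$.

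Finally, let $|A|\ge4n^2k$. There is a node $v$ with $|A_{v0}|,|A_{v1}|\ge2nk$. Apply (b) to both of these teams, and let $T$ be the union of the two resulting subteams. Then $|T|=4a$. The team $T$ satisfies $S(\bar\chi)$ by Lemma~\ref{lem:sibling}(ii), and the big conjunction by $(\dagger)$.
\end{proof}

\subsection{From selection to counting}

\begin{lemma}\label{lem:count}
Let $P\ge2$ be an integer. Assume that for every integer $\kappa\le n$ with $2^\kappa>P$ there is a list of at most $P$ $n$-formulas, each of size at most $s$, that selects some number $a\ge2^\kappa/P$ out of $2^\kappa$. Then for every $k$ there is a $k$-counter in $n$ symbols of size $(nP)^{O(1)}s$. It is plain if all the lists consist of plain formulas.
\end{lemma}

\begin{proof}
Put $\nu=\lceil\log(4n^2)\rceil$ and $Q=8n^2P$. For each $0\le\kappa\le n$ there is a single formula $\psi_\kappa$ of size $(nP)^{O(1)}s$ that selects some $a_\kappa\ge2^\kappa/Q$ out of $2^\kappa$. Indeed, if $2^{\kappa-\nu}\le P$, we take $\psi_\kappa=\gamma$ and $a_\kappa=1$. Otherwise, we apply Lemma~\ref{lem:choice} to the list for $\kappa-\nu$.

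For $k=0$ use $\bot$, and for $k\ge2^n$ use $\top$. Let $0<k<2^n$ and $\kappa=\lfloor\log k\rfloor$, so that $1\le a_\kappa\le k$. If $\theta$ is a $(k-a_\kappa)$-counter, then $\psi_\kappa\lor\theta$ is a $k$-counter. Its rank is at most $k$. Every $k$-element team satisfies it, because $a_\kappa$ of the elements can be given to $\psi_\kappa$. Smaller teams satisfy it by downward closure.

In this recursion each value of $\kappa$ is used at most $Q$ times. Hence the counter is a disjunction of $\bot$ and at most $nQ$ formulas $\psi_\kappa$.
\end{proof}

Let $c(n)$ be the least number such that for every $k$ there is a $k$-counter in $n$ symbols of size at most $c(n)$. Define $c_0(n)$ in the same way for plain counters. Both functions are nondecreasing, since substituting $p_n$ for $p_{n+1}$ turns a $k$-counter in $n+1$ symbols into one in $n$ symbols.

\begin{theorem}\label{thm:mdl}
For all $n\ge2$ and $k\ge0$ there is a modality-free $\MDL$-formula in $p_1,\dots,p_n$ of size $n^{O(\log n)}$ which says that the team realizes at most $k$ truth value patterns of $p_1,\dots,p_n$.
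\end{theorem}

\begin{proof}
It suffices to show that $c_0(n)\le n^{O(1)}c_0(\lceil n/2\rceil)$. Write $x=(u,v)$, where $u$ and $v$ have lengths $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. We use the same letters for the two projections, and call the $u$-fibres \emph{rows}.

Put $P=8(n+1)$. Given $\kappa\le n$ with $2^\kappa>P$, let $a$ be the power of two with $2^\kappa/P<a\le2^{\kappa+1}/P$. For all powers of two $b,d$ with $bd=a$, take the plain formula
\[
\theta_b[u]\land\bigl(\theta_d[v]\bigr)/u,
\]
where $\theta_b$ and $\theta_d$ are smallest plain counters for $b$ and $d$ in the appropriate numbers of symbols. It says that there are at most $b$ nonempty rows, each with at most $d$ elements. There are at most $n+1$ such formulas. Each has rank at most $a$ and size $O(n)\,c_0(\lceil n/2\rceil)$.

Let $|A|\ge2^\kappa$, and let $s_1\ge s_2\ge\cdots$ be the sizes of its rows. Since $\sum_{i\le2^n}1/i\le n+1$, there is $i$ with $is_i\ge2^\kappa/(n+1)\ge4a$. Rounding $i$ and $s_i$ down to powers of two leaves a product of at least $a$. Hence there are powers of two $b\le i$ and $d\le s_i$ with $bd=a$, and we can take $d$ elements from each of $b$ rows. Thus the list selects $a$ out of $2^\kappa$, and Lemma~\ref{lem:count} applies.
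\end{proof}

\section{$\EMDL$ counts in polynomial size}\label{sec:poly}

The recursion in Theorem~\ref{thm:mdl} pays a polynomial factor each time $n$ is halved. In this section we use compound arguments in dependence atoms to bring the total cost down to a polynomial.

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. For every tuple $\bar\psi$ of $n\ge1$ $\ML$-formulas and every $k\ge0$ there is an $\EMDL$-formula $\varphi$ of size at most $Cn^C\max_i|\psi_i|$ such that, for all $K$ and $T$,
\[
K,T\models\varphi\iff|\bar\psi(T)|\le k.
\]
The formula $\varphi$ uses only the proposition symbols of $\bar\psi$, and its modal depth is at most that of $\bar\psi$.
\end{theorem}

The proof has two steps. We first select from teams of constant density, by a recursion that pays only a constant factor each time $n$ is halved. We then map an arbitrary team onto a dense set, and handle the fibres by counters in far fewer symbols.

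\subsection{Dense teams}

\begin{lemma}\label{lem:dense}
For every $n\ge6$ there is an $n$-formula $\sigma_n$ of size $n^{O(1)}$ that selects $2^{n-6}$ out of $2^{n-5}$.
\end{lemma}

\begin{proof}
Below a sufficiently large constant, let $\sigma_n$ be $\gamma^{k}$ with $k=2^{n-6}$. For larger $n$, let $D$ be as in Proposition~\ref{prop:vw}, and put $m=n-D-8$ and $a=2^{m-12}$. We construct $\sigma_n$ in four steps.

\emph{Step 1.} Write $w\in\{0,1\}^m$ as $(u,v)$, where $u$ and $v$ have lengths $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. The $m$-formula
\[
\pi:=\sigma_{m_1}[u]\land\bigl(\sigma_{m_2}[v]\bigr)/u
\]
has rank at most $2^{m_1-6}2^{m_2-6}=a$. If a set has density at least $2^{-4}$, then by $(*)$ at least a $2^{-5}$ fraction of its rows have density at least $2^{-5}$. We can select $2^{m_1-6}$ of these rows by $\sigma_{m_1}$, and $2^{m_2-6}$ elements in each of them by $\sigma_{m_2}$. Thus $\pi$ selects $a$ out of $2^{m-4}$.

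\emph{Step 2.} On $\{0,1\}^D\times\{0,1\}^m$, define $e_0(i,w)=w$ and $e_1(i,w)=C_i(w)$. Since the maps $C_i$ are one-local, all components of $e_0$ and $e_1$ have formulas of constant size. For $b\in\{0,1\}$, the $(D+m)$-formula
\[
\varphi_b:=\pi[e_b]\land\gamma/e_b
\]
has rank at most $a$. Let $A$ have density at least $2^{-7}$, and let $\xi_b$ be the density of $e_b(A)$. Proposition~\ref{prop:vw} gives $2^{-7}\le\xi_0\xi_1+2^{-8}$, so $\xi_b\ge2^{-4}$ for some $b$. Select $a$ elements of $e_b(A)$ by $\pi$, and take one preimage in $A$ for each of them. This shows that the list $\varphi_0,\varphi_1$ selects $a$ out of $2^{D+m-7}$.

\emph{Step 3.} Write $x\in\{0,1\}^n$ as $(g,i,w)$ with $g\in\{0,1\}^8$, and put
\[
\rho:=\bigwedge_{z\in\{0,1\}^8}\ \bigvee_{b\in\{0,1\}}\Bigl(\gamma[g]\land\bigl((g\ne z)\lor\varphi_b[i,w]\bigr)\Bigr).
\]
A team satisfying $\rho$ has at most two nonempty $g$-fibres. If it has two, then in each conjunct they occupy one disjunct each. Hence both satisfy some $\varphi_b[i,w]$, and have at most $a$ elements. If it has one, the conjunct for that fibre covers it by two sets of size at most $a$. In either case the team has at most $2a$ elements.

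If $A\subseteq\{0,1\}^n$ has density at least $2^{-6}$, then by $(*)$ at least two of its $2^8$ fibres have density at least $2^{-7}$. Select $a$ elements from each of two such fibres by Step 2. Their union satisfies $\rho$, since in each conjunct we are free to choose which fibre is given to which disjunct. Thus $\rho$ selects $2a=2^{n-D-19}$ out of $2^{n-6}$.

\emph{Step 4.} Let $\sigma_n$ be the disjunction of $2^{D+13}$ copies of $\rho$. Its rank is at most $2^{n-6}$. From a team with at least $2^{n-5}$ elements we can remove $2a$ elements for each copy in turn, because at least $2^{n-6}$ elements always remain. So $\sigma_n$ selects $2^{n-6}$ out of $2^{n-5}$.

Let $N(n)$ and $L(n)$ be the largest number of atoms and the largest size among $\sigma_6,\dots,\sigma_n$. Steps 2--4 use a constant number of copies of $\pi$, into which formulas of constant size are substituted. As $m_1,m_2\le\lfloor n/2\rfloor$, we obtain
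\[
N(n)=O\bigl(N(\lfloor n/2\rfloor)+n\bigr),\qquad
L(n)=O\bigl(L(\lfloor n/2\rfloor)+nN(\lfloor n/2\rfloor)+n^2\bigr).
\]
Hence $N$, and then also $L$, is polynomially bounded.
\end{proof}

\subsection{Arbitrary teams}

\begin{lemma}\label{lem:rec}
For all sufficiently large $n$ we have $c(n)\le n^{O(1)}c(\lfloor n^{9/10}\rfloor)$.
\end{lemma}

\begin{proof}
We construct the lists required by Lemma~\ref{lem:count}, with $P=n^{O(1)}$. Put $t=\lceil n^{3/4}\rceil$, and take the maps $\Gamma_y$ of Proposition~\ref{prop:guv} for the parameter $3t$. They have $O(t\log n)\le n^{9/10}$ output bits. For $d\ge1$, let $\theta_d$ be a smallest $d$-counter in that number of symbols, and put
\[
\tau_{y,d}:=\theta_d[\Gamma_y]\land\gamma/\Gamma_y.
\]
This $n$-formula has rank at most $d$ and size $n^{O(1)}c(\lfloor n^{9/10}\rfloor)$. Proposition~\ref{prop:guv} yields:
\begin{itemize}
\item[$(\ddagger)$] If $|B|=4d\le2^{3t}$, then for at least a quarter of the indices $y$ the team $B$ has a $d$-element subteam satisfying $\tau_{y,d}$.
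\end{itemize}
For $2\le\kappa\le3t$ and $d=2^{\kappa-2}$, the list $(\tau_{y,d})_y$ therefore selects $d$ out of $2^\kappa$. From now on, let $3t<\kappa\le n$ and $m=\kappa-2t$.

\emph{The list.} We use Proposition~\ref{prop:ext} twice. First, let $g=\lceil\sqrt n\rceil$, and take
\[
E\colon\{0,1\}^n\times\{0,1\}^{\ell g}\to\{0,1\}^m.
\]
For large $n$ we have $m(1+1/g)^\ell+\ell\le m+2\ell\sqrt n+\ell\le m+t/2$. Thus $E$ applies to all sets of size at least $2^{m+t/2}$. Second, as $\ell=O(\log n)$, there is a constant $g'$ with $(1+1/g')^\ell\le n^{1/8}$. Take
\[
E'\colon\{0,1\}^n\times\{0,1\}^{\ell g'}\to\{0,1\}^{\ell g}.
\]
For large $n$ we have $\ell gn^{1/8}+\ell\le t$. Thus $E'$ applies to all sets of size $2^t$, and it has only $n^{O(1)}$ seeds.

For $0\le j<n$, let $x^{(j)}$ be $x$ with its last $n-j$ bits replaced by zeros. For each seed $s$ of $E'$, define
\[
Z_{j,s}(x):=E\bigl(x^{(j)},E'(x,s)\bigr).
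\]
The components of $Z_{j,s}$ have formulas of size $n^{O(1)}$. Put $d=\lfloor2^{2t}/(16n)\rfloor$, and consider the list of all formulas
\[
\sigma_m[Z_{j,s}]\land\tau_{y,d}/Z_{j,s}.
\]
It has $n^{O(1)}$ members, each of size $n^{O(1)}c(\lfloor n^{9/10}\rfloor)$. Each has rank at most $a:=2^{m-6}d$, and $a\ge2^\kappa/(2^{11}n)$. It remains to show that every $A$ with $|A|\ge2^\kappa$ has an $a$-element subteam satisfying a member of the list.

\emph{Choosing $j$.} Call a string $u$ \emph{heavy} if $|A_u|\ge2^t$. Every element of $A$ has a longest heavy prefix, and this prefix has length less than $n$. A given heavy string is the longest heavy prefix of fewer than $2\cdot2^t$ elements. Hence there is $j<n$ such that at least $2^{\kappa-t}/(2n)$ strings of length $j$ are heavy.

Choose exactly $2^t$ elements of $A$ below each heavy string of length $j$. Let $A^*$ be the set of chosen elements, so that $|A^*|\ge2^\kappa/(2n)$, and let $X$ be uniform on $A^*$. Then $X^{(j)}$ is uniform on a set of size at least $2^{m+t}/(2n)\ge2^{m+t/2}$. Given any value of $X^{(j)}$, the variable $X$ is uniform on a set of size $2^t$.

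\emph{Choosing $s$.} Let $Y$ be uniform on $\{0,1\}^{\ell g}$ and independent of $X$. Apply the property of $E'$ conditionally on each value of $X^{(j)}$. It shows that the distance between $(X^{(j)},E'(X,s))$ and $(X^{(j)},Y)$ is at most $1/8$ on average over $s$. Fix a seed $s$ for which it is at most $1/8$, and write $Z=Z_{j,s}$. Since $E(X^{(j)},Y)$ is within $1/8$ of uniform, $Z(X)$ is within $1/4$ of uniform.

It follows that at least half of the strings $z\in\{0,1\}^m$ satisfy $\Pr[Z(X)=z]\ge2^{-m-1}$. For each such $z$,
\[
|A\cap Z^{-1}(z)|\ge2^{-m-1}|A^*|\ge2^{2t}/(4n)\ge4d.
\]
Choose a $4d$-element set $B_z\subseteq A\cap Z^{-1}(z)$ for each of them.

\emph{Choosing $y$.} By $(\ddagger)$ and double counting, there is an index $y$ such that at least a quarter of the sets $B_z$ have a $d$-element subteam satisfying $\tau_{y,d}$. This gives at least $2^{m-3}$ strings $z$. By Lemma~\ref{lem:dense}, some $2^{m-6}$ of them form a team satisfying $\sigma_m$. The union of the corresponding $d$-element subteams has $a$ elements, and it satisfies $\sigma_m[Z]\land\tau_{y,d}/Z$.
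\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:rec}, there are constants $e$ and $n_0$ such that $c(n)\le n^ec(\lfloor n^{9/10}\rfloor)$ for $n>n_0$. Induction gives $c(n)\le c(n_0)\,n^{10e}$ for all $n$. Let $\theta$ be a $k$-counter in $n$ symbols of size at most $c(n)$. By Lemma~\ref{lem:ops}(i), the formula $\theta[\bar\psi]$ is as required.
\end{proof}

\subsection{Consequences}

Below, $\theta_k$ denotes a $k$-counter of polynomial size.

\begin{corollary}
Let $\bar\alpha$ and $\bar\beta$ be tuples of $\ML$-formulas. For every $k$, the numerical dependency ``each pattern of $\bar\alpha$ occurs in the team together with at most $k$ patterns of $\bar\beta$'' has an $\EMDL$-definition whose size is bounded by a polynomial in the total size of $\bar\alpha$ and $\bar\beta$, independently of $k$.
\end{corollary}

\begin{proof}
Substitute $\bar\alpha$ for $\bar p$ and $\bar\beta$ for $\bar q$ in $(\theta_k[\bar q])/\bar p$.
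\end{proof}

Recall from \cite{HLSV} that the \emph{upper dimension} of a formula is the largest number of maximal teams satisfying it in one Kripke model. A dependence atom in $n$ distinct symbols has upper dimension $2^{2^{n-1}}$. This is roughly the square root of what is possible.

\begin{corollary}
The largest upper dimension of an $n$-formula is $\binom{2^n}{2^{n-1}}$, and it is attained by a formula of size polynomial in $n$.
\end{corollary}

\begin{proof}
The maximal teams satisfying an $n$-formula in a Kripke model correspond to an antichain of subsets of $\{0,1\}^n$. Sperner's theorem gives the upper bound. It is attained by $\theta_{2^{n-1}}$ in any model that realizes all assignments.
\end{proof}

\emph{Propositional team logic} is built from literals by $\land$, $\lor$ and the Boolean negation $\bneg$, where $T\models\bneg\varphi$ means $T\not\models\varphi$. It has no dependence atoms. As before, the two parts of a split may overlap.

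\begin{corollary}
Let $n\ge2$. In propositional team logic over $p_1,\dots,p_n$, the property $|T|=k$ is definable in size $n^{O(1)}$ for every $k$. For every classical $n$-formula $\alpha$, the property ``at most half of the elements of $T$ satisfy $\alpha$'' is definable in size $n^{O(1)}|\alpha|$.
\end{corollary}

\begin{proof}
The connective $\ovee$ is definable from $\land$ and $\bneg$. Dependence atoms have linear size definitions (cf.~\cite{HKVV,LV}): $\dep{\beta}$ is equivalent to $\beta\ovee\neg\beta$, and $\dep{\alpha_1,\dots,\alpha_r,\beta}$ is equivalent to
\[
\bneg\Bigl(\top\lor\bigl(\textstyle\bigwedge_i\dep{\alpha_i}\land\bneg\dep{\beta}\bigr)\Bigr).
\]
So the counters are available, and $\theta_k\land\bneg\theta_{k-1}$ defines $|T|=k$ for $k\ge1$.

Let $a$ and $b$ be the numbers of elements of the team that satisfy $\alpha$ and $\neg\alpha$, respectively. By Lemma~\ref{lem:ops}(iii), we can compare $a$ and $b$ with any constant. Let $A_j$ say that $b=0$ and $a\in\{0,2^j\}$, and let $B_j$ say that $a=0$ and $b\in\{0,2^j\}$. Put $F_0:=\neg\alpha$ and
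\[
F_{j+1}:=(a<2^j\le b)\ovee\Bigl(\bneg(b<2^j\le a)\land\bigl(A_j\lor\bneg(B_j\lor\bneg F_j)\bigr)\Bigr).
\]
We claim that $F_j$ expresses $a\le b$ on all teams with $\min(a,b)<2^j$. This is clear for $j=0$.

Assume that $\min(a,b)<2^{j+1}$. If exactly one of $a,b$ is below $2^j$, the two comparisons give the right answer. If both are, only the empty subteam satisfies $A_j$ or $B_j$, and $F_{j+1}$ reduces to $F_j$. If neither is, then $F_{j+1}$ says that we can delete at most $2^j$ elements satisfying $\alpha$ so that $F_j$ holds after every deletion of at most $2^j$ elements satisfying $\neg\alpha$. When $a\le b$, a first deletion of exactly $2^j$ elements succeeds by the induction hypothesis. When $a>b$, a second deletion of exactly $2^j$ elements always falsifies $F_j$.

This proves the claim. Hence $F_n$ is the required formula, and its size is as stated because $F_j$ occurs only once in $F_{j+1}$.
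\end{proof}

\section{Lower bounds for counting}

In this section we show that Theorem~\ref{thm:main} depends both on atoms of large arity and on the particular formula $\gamma$ that is iterated. Both proofs rest on the dimension method of \cite[Section 5]{HLSV}. We use it in a form that can be restricted to a part of a model.

An \emph{evaluation} of $\varphi\in\EMDL(\ovee)$ on $(K,T)$ assigns a team to each occurrence of a subformula outside the arguments of atoms. The whole formula receives $T$, each occurrence receives a team satisfying it, and the teams of its immediate subformulas witness the relevant semantic clause. At an occurrence of $\ovee$, one side is \emph{marked} and receives the same team, while the other side receives $\emptyset$. An evaluation exists if and only if $K,T\models\varphi$.

\begin{lemma}\label{lem:union}
Suppose that evaluations of $\varphi$ on $(K,T)$ and $(K,T')$ have the same marks, and that each occurrence of a dependence atom is satisfied by the union of its two teams. Then $K,T\cup T'\models\varphi$.
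\end{lemma}

\begin{proof}
Assign to each occurrence the union of its two teams. The conditions for literals, constants, $\land$, $\lor$, $\Box$ and $\Diamond$ are preserved under unions. The assumptions take care of $\ovee$ and of the atoms.
\end{proof}

The first bound is the usual dimension estimate (see also \cite{HHV}), applied to counting.

\begin{proposition}\label{prop:arity}
Let $1\le k\le2^{n-1}$, and let $\varphi\in\EMDL(\ovee)$ say that the team realizes at most $k$ patterns of $p_1,\dots,p_n$. If $\varphi$ has $d$ occurrences of $\ovee$, and its occurrences of atoms have arities $r_1,\dots,r_m$, then
\[
d+\sum_{i=1}^m2^{r_i}\ \ge\ \log\binom{2^n}{k}\ \ge\ k(n-\log k).
\]
\end{proposition}

\begin{proof}
Take a model with one state for each assignment, and fix an evaluation on each $k$-element team. Record its marks. For each occurrence of an atom, record also a Boolean function that computes the last argument from the others on the assigned team. There are at most $2^{d+\sum_i2^{r_i}}$ records. Two distinct teams cannot have the same record, as their union would satisfy $\varphi$ by Lemma~\ref{lem:union}.
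\end{proof}

Thus atoms of arity at most $r$ force size at least $k/2^r$. Also, for $k\le2^{n/2}$, the formula $\gamma^k$ with each $\dep{p_i}$ written as $p_i\ovee\neg p_i$ is optimal in $\ML(\ovee)$ up to a constant factor.

If arities are unrestricted, this estimate is very weak, since a single atom can account for the whole dimension. To get around this, we work in a model with so many states that the atoms outside the modalities can all be made trivial.

\begin{theorem}\label{thm:box}
Let $n\ge1$ and $1\le k\le2^n$. Every $\EMDL(\ovee)$-formula equivalent to the disjunction of $k$ copies of $\Box\dep{p_1,\dots,p_n,q}$ has size at least $k/8$.
\end{theorem}

\begin{proof}
Put $N=2^n$. Let $K$ have a \emph{leaf} $(x,b)$ for each $x\in\{0,1\}^n$ and $b\in\{0,1\}$, at which $p_1,\dots,p_n,q$ have the values $x,b$. Let it also have a \emph{root} $w_f$ for each function $f\colon\{0,1\}^n\to\{0,1\}$. No symbol is true at $w_f$, and its successors are the leaves $(x,f(x))$. Leaves have no successors. A team of roots satisfies $\Box\dep{p_1,\dots,p_n,q}$ exactly when it has at most one element. Hence it satisfies the $k$-fold disjunction exactly when it has at most $k$ elements.

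Assume that $\varphi$ is an equivalent formula of size $s<k/8\le N/8$. At most $s$ occurrences of atoms lie outside the scope of all modalities. There are $2^N$ roots, so there is a set $U$ of at least $2^{N-s}$ roots on which the last argument of each of these atoms has a constant truth value. These atoms are true in every subteam of $U$.

Fix an evaluation of $\varphi$ on each $k$-element subteam of $U$. Record its marks, and the teams assigned to the atoms that lie in the scope of a modality. These teams consist of leaves, of which there are $2N$. So there are at most $2^{2Ns}$ records. By Lemma~\ref{lem:union}, distinct $k$-element subteams of $U$ have distinct records. Since $\log k\le n\le N/2$, we have $|U|\ge k$ and
\[
2Ns\ \ge\ \log\binom{|U|}{k}\ \ge\ k(N-s-\log k)\ \ge\ \tfrac38kN.
\]
This gives $s\ge3k/16$, a contradiction.
\end{proof}

The disjunction itself has size $O(kn)$, so the bound is tight up to a factor $O(n)$. For $k=2^n$ it is exponential in $n+\log k$.

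\section{Summary}

We have determined, up to a polynomial, how far the counting formulas $\gamma^k$ of \cite{HLSV} can be shortened in the worst case over $k$. For $n$ proposition symbols, polynomial size suffices in $\EMDL$, whereas $\ML(\ovee)$ and atoms of bounded arity require exponential size. In $\MDL$ we obtained the upper bound $n^{O(\log n)}$. The polynomial counters give succinct definitions of numerical dependencies and, with Boolean negation, of majority. They also attain the largest upper dimension possible for modality-free formulas. On the other hand, for $k\le2^n$, the $k$-fold disjunction of an $n$-ary dependence atom under a single box cannot be shortened by more than a factor $O(n)$.

Two questions remain. Are there counters of polynomial size in $\MDL$, or does counting separate plain atoms from atoms with compound arguments? And is there a modality-free counterpart of Theorem~\ref{thm:box}, that is, a family of short $n$-formulas whose $k$-fold disjunctions have no equivalents of size polynomial in $n$ and $\log k$?

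\end{document}
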